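# Transverse Directions with Accuracy-Independent Success Probability for Constrained Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the minimization of a polynomial in $n$ variables under $m$ polynomial inequalities, with densely encoded data of degree at most $d$ and a known bound on a sublevel set. We construct a random search direction in worst-case time polynomial in the input length and in $\log(1/\varepsilon)$. With probability at least $1/(2D)$, one exact line search along it reaches a feasible point whose value exceeds by at most $\varepsilon$ the global minimum under constraints tightened by $\varepsilon$. Here $D$ is the generic number of complex critical points, which depends only on $n$, $m$ and $d$. No convexity, genericity or constraint qualification is needed. Such a point is therefore computable in time linear in $D$, or $\sqrt D$ on a quantum computer, up to polynomial factors. Under the randomized strong exponential time hypothesis, no smaller classical exponent of $D$ is valid for all degrees.**

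## I. Introduction

Many questions in robust analysis and controller synthesis ask for the global minimum of a polynomial over a semialgebraic set [1]. The usual approach is a hierarchy of convex relaxations [2]. Calafiore and Possieri [3], and then Calafiore, Novara and Possieri [4], proposed to solve only univariate problems. The method of [4] minimizes along coordinate lines until it stalls, and then along a uniformly random transverse line.

That method converges to the global minimum because a random line meets the nearly optimal set with positive probability. However, this probability depends on the coefficients and may vanish as $\varepsilon^{(n-1)/2}$ with the accuracy $\varepsilon$ (see Section VI). One is led to ask how large it can be made if the direction must be drawn in polynomial time.

In this paper we show that it can be made at least $1/(2D)$, where

$$D \doteq \sum_{k\geqslant0}\binom mk\binom nk d^k(d-1)^{n-k}. \tag{1}$$

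This is the algebraic degree of [5], summed over the active sets. The coefficients and the accuracy affect only the cost of drawing the direction, and only through their bit length.

Exact algebraic methods have complexity $(md)^{O(n)}$ [6], [7]. To our knowledge, the best explicit bit bounds are quadratic in the number of critical points, as in [8], which treats generic equality constraints. For approximate solutions, we obtain a linear bound, with polynomial memory and without genericity. The standard analyses of homotopy methods concern random systems [9], or depend polynomially on a condition number or on the inverse size of a perturbation [10]. Logarithmic dependence is known in one variable [11].

The difficulty is that the minimizer may be a single one of $D$ critical points, so good behavior of most homotopy paths does not suffice. We therefore use a reversible walk, which runs a Brownian motion on a homotopy curve and frequently redraws the start system. We prove that the walk leaves *any given* regular zero quickly and cheaply, and then reverse time.

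The invariant measure comes from the solution variety of Shub and Smale [12], and drawing a start system through a chosen point is an idea of [9]. Random motion among systems occurs in monodromy solvers [13], and a diffusing continuation parameter in simulated tempering [14]. Lemma 5 is a form of Nevanlinna's lemma on the logarithmic derivative; see [15] for the Brownian approach to that theory. Step control by power series is used in [16].

## II. Problem statement

### A. Notation

The closed unit ball is $\mathbb B$, the Frobenius norm is $\|\cdot\|_F$, and $\langle u\rangle\doteq(1+|u|^2)^{1/2}$. A standard complex Gaussian $\xi$ has $\mathbb E|\xi|^2=1$. Planar Brownian motion is normalized to have generator $\partial\bar\partial$. Along it, for holomorphic $\phi\not\equiv0$, both $\phi$ and $|\phi|^2-\int|\phi'|^2d\tau$ are local martingales. So is $\log|\phi|$ if $\phi$ is nonzero initially, and its quadratic variation is $\frac12\int|\phi'/\phi|^2d\tau$ [17].

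We use the following form of Kantorovich's theorem [18]. Let $H$ be a square polynomial map and $M\geqslant1$. Suppose that $\|\mathrm DH(z)^{-1}\|\leqslant M$, that $\|\mathrm D^2H\|\leqslant M$ on $z+\mathbb B$, and that $\|H(z)\|\leqslant1/(4M^3)$. Then Newton's method from $z$ converges quadratically to a zero within $2M\|H(z)\|$ of $z$, at which $\|\mathrm DH^{-1}\|\leqslant2M$.

### B. Problem statement

Let $f,h_1,\dots,h_m\in\mathbb Q[x_1,\dots,x_n]$ have degree at most $d$, with $d\geqslant2$ and $m\geqslant0$. They are given by their $S\doteq(m+1)\binom{n+d}d$ coefficients. The polynomial minimization problem (PMP) is

$$f^\star\doteq\inf_{x\in\Omega}f(x),\qquad \Omega\doteq\{x\in\mathbb R^n:h_i(x)\leqslant0,\ i=1,\dots,m\}. \tag{2}$$

For rational $\varepsilon\in(0,1]$, let $f_\varepsilon\doteq\inf\{f(x):h_i(x)\leqslant-\varepsilon\ \forall i\}$. An *$\varepsilon$-solution* is a point $x\in\Omega$ with $f(x)\leqslant f_\varepsilon+\varepsilon$.

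**Assumption 1.** *An integer $B$ is given such that $\varepsilon$ and all coefficients have bit length at most $B$. The value $f_\varepsilon$ is finite, and $\{x\in\Omega:f(x)\leqslant f_\varepsilon+1\}\subset2^B\mathbb B$.*

Suppose that no $h_i$ is the zero polynomial and that the hypotheses of [4, Thm. 1] hold. Then strictly feasible points accumulate at the optimal set, so $f_\varepsilon\to f^\star$ as $\varepsilon\to0$. Feasible sets without interior are covered by using the constraints $h_i-\varepsilon$, provided these satisfy Assumption 1. An $\varepsilon$-solution then has $h_i\leqslant\varepsilon$ and $f\leqslant f^\star+\varepsilon$.

## III. Transverse directions with guaranteed success probability

**Theorem 1.** *There is a randomized Turing machine that always halts within $(S+B)^{O(1)}$ steps and returns either a point of $\Omega$ or nothing. Under Assumption 1, it returns an $\varepsilon$-solution with probability at least $1/(2D)$.*

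We deduce this from a result on equations. Put $\nu\doteq n+m$ and $z=(x,\lambda)\in\mathbb C^n\times\mathbb C^m$. Let $\mathcal G$ be the space of systems of $\nu$ polynomials in which the first $n$ have bidegree at most $(d-1,1)$ and the others at most $(d,1)$. Its Bézout number is the coefficient of $a^nb^m$ in $((d-1)a+b)^n(da+b)^m$, which is $D$.

**Theorem 2.** *Let $F\in\mathcal G$ have rational coefficients of bit length at most $B$, and let $N\doteq\dim\mathcal G+B$. A randomized Turing machine that always halts within $N^{O(1)}$ steps outputs a list of points with the following property. For each zero $\zeta$ of $F$ with $\|\zeta\|,\|\mathrm DF(\zeta)^{-1}\|\leqslant2^B$, the list meets $\zeta+2^{-B}\mathbb B$ with probability at least $N^{-O(1)}/D$.*

Theorem 2 is proved in Sections IV and V. In the rest of this section, "poly" means $(S+B)^{O(1)}$.

**Lemma 1.** *Under Assumption 1, one can draw a rational $F\in\mathcal G$ in polynomial time such that the following holds with probability at least $1/2$. The system has a real zero $\zeta=(x^*,\lambda^*)$ with $\|\zeta\|,\|\mathrm DF(\zeta)^{-1}\|\leqslant2^{\rm poly}$, and every real point within $2^{-\rm poly}$ of $x^*$ is an $\varepsilon$-solution.*

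*Proof.* Let $U=2^{B+1}\mathbb B$, and let $M=2^{\rm poly}$ bound $f$, the $h_i$ and their gradients on $U$. Choose $\eta=2^{-\rm poly}$ with
$$\eta\big(\sqrt n\,2^{B+1}+m\log(2M/\varepsilon)\big)\leqslant\varepsilon/4.$$
Draw $\theta\in[\varepsilon/4,\varepsilon/2]$ and $q\in[-\eta,\eta]^n$ uniformly. On $\{x\in U:h_i(x)+\theta<0\ \forall i\}$, consider
$$\beta(x)=f(x)+q^\top x-\eta\sum_i\log(-h_i(x)-\theta).$$
We have $\beta\geqslant f-\varepsilon/4$ everywhere, and $\beta\leqslant f_\varepsilon+\varepsilon/4$ at a point attaining $f_\varepsilon$. Hence $\beta$ has a minimizer $x^*$, and $f(x^*)\leqslant f_\varepsilon+\varepsilon/2$. By Assumption 1, $x^*$ is interior to $U$. With $\lambda_i^*=-\eta/(h_i(x^*)+\theta)>0$, the point $\zeta$ is a zero of
$$F=\Big(\nabla f+q+\sum_i\lambda_i\nabla h_i,\ \ \big(\lambda_i(h_i+\theta)+\eta\big)_{i=1}^m\Big).$$
Every real point within $\varepsilon/(8M)$ of $x^*$ is an $\varepsilon$-solution.

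For fixed $q$, the value $V(\theta)=\min\beta$ is nondecreasing, and $|V|\leqslant M+1$. Where $V$ is differentiable, $V'=\sum_i\lambda_i^*$, because $\beta(x^*)$, viewed as a function of $\theta$ with $x^*$ fixed, touches $V$ from above. Markov's inequality gives $\sum_i\lambda_i^*\leqslant32(M+1)/\varepsilon$ with probability at least $3/4$.

For fixed $\theta$, consider the vectors $q$ for which $\beta$ has a critical point with $|\det\nabla^2\beta|\leqslant r$. By the area formula, they have volume at most $r\operatorname{vol}U$. Thus $|\det\nabla^2\beta(x^*)|\geqslant(2\eta)^n/(4\operatorname{vol}U)$ with probability at least $3/4$.

When both events occur, a Schur complement gives
$$|\det\mathrm DF(\zeta)|=|\det\nabla^2\beta(x^*)|\prod_i(\eta/\lambda_i^*)\geqslant2^{-\rm poly},$$
and Cramer's rule bounds the inverse. By Kantorovich's theorem, the conclusions survive rounding $q$ and $\theta$ to polynomially many bits. □

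*Proof of Theorem 1.* Apply Theorem 2, with $B$ enlarged polynomially, to the system of Lemma 1. Take the real parts of the $x$-components of the listed points. One of them is an $\varepsilon$-solution with probability at least $1/(PD)$, where $P={\rm poly}$. Repeat independently $P$ times and return the best feasible point found. The success probability is at least $1-e^{-1/D}\geqslant1/(2D)$. □

**Corollary 1.** *Let Assumption 1 hold.*

1. *In the method of [4], call the machine of Theorem 1 at each transverse step. If it returns a point $y$ other than the iterate $x^k$, search along $y-x^k$. After $j$ transverse steps, the iterate is an $\varepsilon$-solution with probability at least $1-e^{-j/(2D)}$.*
2. *An $\varepsilon$-solution is computable with bounded error in time $D\cdot{\rm poly}$ and polynomial space.*
3. *It is computable with bounded error in quantum time $\sqrt D\cdot{\rm poly}$.*

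*Proof.* The line search is global, so $f(x^{k+1})\leqslant f(y)$, and no step increases $f$. This gives item 1, and repetition gives item 2.

Since every run has polynomial length, amplitude amplification [19] applies to the random bits of the machine. With $O(\sqrt D)$ calls, it finds a feasible point of value at most $r$ whenever $r\geqslant f_\varepsilon+\varepsilon$. Bisection on $r$ to within $\varepsilon$, with the usual error reduction, gives a value at most $f_\varepsilon+2\varepsilon$. The proof of Lemma 1 in fact gives values at most $f_\varepsilon+3\varepsilon/4$, so bisection to within $\varepsilon/4$ proves item 3. □

## IV. A reversible walk on homotopy curves

Fix $F$ and $\zeta$ as in Theorem 2. By increasing $B$, we may assume that $N$ is large; $o(1)$ refers to $N\to\infty$. We write $A\lesssim A'$ for $A\leqslant N^cA'$, where the constant $c$ may change from line to line. The parameters $L,\Gamma,1/\vartheta,K,b,\Lambda,\Theta$ are powers of $N$, fixed in this order. A constant $c$ may depend only on exponents already fixed.

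### A. The walk and its invariant measure

Regard the systems as bihomogeneous on $\mathbb M\doteq\mathbb P^n\times\mathbb P^m$, with the product Fubini–Study metric. Give $\mathcal G$ the unitarily invariant Bombieri–Weyl norm [12] and the corresponding standard complex Gaussian measure $\gamma$.

A *chart centered at $z$* is obtained by moving $z$ to the origin with unitary maps and dehomogenizing. In such a chart, for $G\sim\gamma$, the value $G(0)$, the entries of $X\doteq\mathrm DG(0)$ and the remaining coefficients are independent. The vector $G(0)$ is standard. The variance $v_{ij}\in[1,d]$ of $X_{ij}$ is the degree of equation $i$ in the block containing variable $j$. On the ball of radius $1/d$, any $G\in\mathcal G$ and its first two derivatives are $\lesssim\|G\|$.

For $w\in\mathbb C/2\pi i\mathbb Z$, write $t=e^w$ and $\sigma=\operatorname{Re}w$. Consider the curve
$$\mathcal C_G\doteq\{(z,w):G(z)+tF(z)=0\}.$$
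A generic system has $D$ simple zeros, none at infinity. Hence, for almost every $G$, deleting finitely many fibers makes $\mathcal C_G$ an unramified $D$-sheeted cover of the punctured cylinder. Primes denote derivatives in $w$ along the curve. Put $a\doteq1+\|z'\|_{\mathbb M}^2$, and define a measure on triples $(G,z,w)$ by
$$\int\phi\,d\mu\doteq\iint\sum_{z:(z,w)\in\mathcal C_G}a\,\phi\ d^2w\,\gamma(dG).$$

In a chart centered at $z$, let $g=-tF(0)$, $Y=t\,\mathrm DF(0)$ and $Q=(Y+X)^{-1}$. Then $z'=Qg$, and
$$J\doteq a\,|\det(Y+X)|^2=\det\big((Y+X)(Y+X)^*+gg^*\big).$$
The Kac–Rice formula [20] gives
$$d\mu=\pi^{-\nu}e^{-\|g\|^2}J\ \gamma(dG\mid G(0)=g)\operatorname{vol}(dz)\,d^2w. \tag{3}$$
The marginal $\bar\mu$ of $(z,w)$ thus has density $\varphi=\pi^{-\nu}e^{-\|g\|^2}\mathbb EJ$, the expectation being over the Gaussian matrix $X$.

A *round* of the walk, started at $(z,w)$, has two parts.

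- *Refresh.* Draw $G$ from $\mu$ conditioned on $(z,w)$.
- *Move.* Lift a planar Brownian motion in $w$ to $\mathcal C_G$. Stop at the time $T$ at which $\int_0^Ta\,d\tau$ equals an independent exponential variable of mean $\vartheta$.

The motion almost surely avoids the deleted fibers. Start a move from $\mu$. Relative to Brownian path measure with initial measure $d^2w$, a path of duration $T$ then has weight
$$\vartheta^{-1}a(0)\,a(T)\exp\Big(-\vartheta^{-1}\int_0^Ta\,d\tau\Big)dT.$$
Both that path measure and this weight are invariant under time reversal. Consequently, **the measure of $k$ rounds started from $\bar\mu$ is invariant under time reversal**. In particular, $\bar\mu$ is stationary.

We also need an identity. Let $M$ be a $\nu\times(\nu+1)$ matrix with independent complex Gaussian entries, mean $\bar M$ and variances $v_{ij}\geqslant0$. The Cauchy–Binet formula and the orthogonality of distinct monomials give
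$$\mathbb E\det(MM^*)=\sum_{|I|=|I'|}c_{I,I'}|\det\bar M_{I,I'}|^2. \tag{4}$$
Here $c_{I,I'}$ is the sum of $\prod_iv_{i,\iota(i)}$ over all injections $\iota$ from the rows outside $I$ to the columns outside $I'$. For $M=[\,Y+X\ \ g\,]$, the term $I=\emptyset$ shows that $\mathbb EJ\geqslant\mathbb E|\det X|^2\geqslant1$.

Call $\{-L-1\leqslant\sigma\leqslant4L+1\}$ the *strip*. Define the entrance and target sets
$$\mathcal E\doteq\{-L-1\leqslant\sigma\leqslant-L\},\qquad \mathcal T\doteq\{L\leqslant\sigma\leqslant L+1,\ \|z-\zeta\|\leqslant2^{-B-1}\}.$$

**Lemma 2.** *For large enough $L$ and $\Gamma$:*

1. *$\bar\mu(\mathcal T)\geqslant1$.*
2. *$\varphi\leqslant2D/\operatorname{vol}\mathbb M$ on $\mathcal E$.*
3. *In the strip, $\varphi\leqslant e^{N^c}$, and the set $\{\|G\|>\Gamma\}$ has $\mu$-measure at most $e^{-N}$.*
4. *For $R\geqslant1$, a refresh at any point gives $\|Q\|_F>R$ with probability at most $\nu^3(1+\|g\|^2)/R^2$.*

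*Proof.* 1) We have $\gamma(\|G\|\leqslant N)\geqslant1/2$. For such $G$ and $\sigma\geqslant L$, Kantorovich's theorem gives a zero of $F+G/t$ within $2^{-B-1}$ of $\zeta$. Since $a\geqslant1$, we get $\bar\mu(\mathcal T)\geqslant\pi$.

2) Formula (3) with $F=0$ gives $\pi^{-\nu}\mathbb E|\det X|^2\operatorname{vol}\mathbb M=D$. On $\mathcal E$, the terms of (4) with $I\neq\emptyset$ total at most $e^{N^c-2L}\leqslant1$, with $c$ independent of $L$.

3) In the strip, $J\leqslant e^{N^c}e^{\|G\|^2/4}$. Conditionally on $G(0)=g$, the number $\|G\|^2-\|g\|^2$ is the squared norm of a standard Gaussian vector of dimension at most $N$. So (3) bounds both $\varphi$ and $\int_{\rm strip}e^{\|G\|^2/4}d\mu$ by $e^{N^c}$. Apply Markov's inequality.

4) Let $A=Y+X$, and let $C_i$ be the vector of cofactors of its $i$-th row. Given the other rows, $\det A$ is a complex Gaussian variable of variance at least $\|C_i\|^2$. In particular, $\mathbb E\|C_i\|^2\leqslant\mathbb EJ$.

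If $\|Q\|_F>R$ and $C_i$ is the longest cofactor vector, then
$$|\det A|<\sqrt\nu\,\|C_i\|/R,\qquad J=|\det A|^2+\|(\operatorname{adj}A)g\|^2\leqslant\nu(1+\|g\|^2)\|C_i\|^2.$$
For each fixed $i$, the first inequality has conditional probability at most $\nu/R^2$. Summing over $i$ gives $\mathbb E[J;\|Q\|_F>R]\leqslant\nu^3(1+\|g\|^2)R^{-2}\,\mathbb EJ$. □

### B. Escape from the target

The process $\sigma$ is a martingale, and we must show that it does not stall. By Lemma 2, the curve is usually not steep over the $w$-plane just after a refresh. If it becomes steep during the move, a bounded potential increases.

Let $\Phi(z,w)\doteq\log\det(I+YY^*)$, computed in a chart centered at $z$, and let $\Psi\doteq2\sigma^2/\vartheta+\Phi$. In the strip, $0\leqslant\Phi\lesssim1$. Fix $R=2\nu^2\Gamma$.

**Lemma 3.** *There is $\alpha=N^{-c}$, independent of $\vartheta$, such that the following holds for small enough $\vartheta$. Consider a move from $(G,z_0,w_0)$ with $\|G\|\leqslant\Gamma$ and $-L\leqslant\sigma_0\leqslant4L$. Let $T'$ be the smaller of $T$ and the first time at which $|w-w_0|=1$. The expected increase of $\Psi$ up to $T'$ is at least $-\alpha/2$. It is at least $\alpha$ if initially $\|Q\|_F\leqslant R$.*

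*Proof.* Work in the fixed chart centered at $z_0$. There $Y=t\,\mathrm DF(z)$, $X=\mathrm DG(z)$ and $Q=(Y+X)^{-1}$ are holomorphic along the curve. The function $\Phi_0=\log\det(I+YY^*)$, computed in this chart, satisfies
$$\partial\bar\partial\Phi_0=\kappa^2,\qquad \kappa\doteq\|(I+YY^*)^{-1/2}\,Y'\,(I+Y^*Y)^{-1/2}\|_F.$$
Let $\tau_0$ be the smaller of $T'$ and the first time at which $\|z\|=1/d$. Since $\mathbb E\int_0^Ta\,d\tau=\vartheta$, we have $\mathbb E\|z(\tau_0)\|^2=O(\vartheta)$.

Recentering the chart at a point of the curve with $\|z\|\leqslant1/d$ replaces $Y$ by $E_1YE_2+E_3$. Here $E_1$ rescales the equations and $E_2$ is the derivative of the change of chart. The logarithms of their singular values have modulus $\lesssim\|z\|$. The term $E_3$ is the derivative of the rescaling factors multiplied by $tF(z)=-G(z)$, so $\|E_3\|\lesssim\|z\|$. The function $\log(1+s^2)$ is Lipschitz both in $s$ and in $\log s$. Hence $|\Phi-\Phi_0|\lesssim\|z\|$.

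It follows that $|\Phi(T')-\Phi_0(\tau_0)|\lesssim\|z(\tau_0)\|$. Indeed, if $\tau_0<T'$, then $\|z(\tau_0)\|=1/d$ and both terms are $\lesssim1$. By Itô's formula, the expected increase of $\Psi$ is therefore at least
$$\frac{\mathbb ET'}\vartheta+\mathbb E\int_0^{\tau_0}\kappa^2d\tau-N^c\sqrt\vartheta. \tag{5}$$

Now suppose that $\|Q(0)\|_F\leqslant R$. Let $\tau_1$ be the smaller of $\tau_0$ and the first time at which $\|Q-Q(0)\|_F=1$. Up to $\tau_1$ we have $a\lesssim1$. Since $QY=I-QX$ and $YQ=I-XQ$, we also have
$$\|Q(I+YY^*)^{1/2}\|\lesssim1,\qquad\|(I+Y^*Y)^{1/2}Q\|\lesssim1.$$
Thus $Q'=-Q(Y'+X')Q$ satisfies $\|Q'\|_F^2\lesssim\kappa^2+a$. Chebyshev's inequality for the stopped martingales $w$, $z$ and $Q$ yields
$$\mathbb P(\tau_1<T)\lesssim\vartheta+\mathbb E\int_0^{\tau_0}\kappa^2d\tau.$$
The move ends at rate $a/\vartheta$, so
$$\mathbb P(\tau_1=T)=\vartheta^{-1}\,\mathbb E\int_0^{\tau_1}a\,d\tau\lesssim\mathbb ET'/\vartheta.$$
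These two probabilities sum to one. Hence the first two terms of (5) total at least $2\alpha-\vartheta$, for some $\alpha=N^{-c}$. Both claims follow for small $\vartheta$. □

**Lemma 4.** *Start the walk from the normalized restriction of $\bar\mu$ to $\mathcal T$. For suitable $\vartheta$ and $K$, with probability at least $1/2-o(1)$ there is $k\leqslant K$ such that the first $k$ rounds have $\|G\|\leqslant\Gamma$, stay in the strip, and end in $\mathcal E$.*

*Proof.* Stop the walk when a round ends with $\sigma\notin(-L,4L)$. Also stop it at an *accident*, that is, when a refresh gives $\|G\|>\Gamma$ or a move displaces $w$ by $1$. At an accident of the first kind, add $\alpha$ to $\Psi$.

If $\|g\|>\Gamma$ at the start of a round, that accident is certain. Otherwise $\|Q\|_F\leqslant R$ with probability at least $1/2$, by Lemma 2. So, by Lemma 3, each round increases $\Psi$ by at least $\alpha/4$ in conditional expectation.

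Since $0\leqslant\Psi\lesssim1/\vartheta$, the expected number of rounds is $\lesssim1/\vartheta$. The walk therefore stops within $K\lesssim1/\vartheta$ rounds with probability $1-o(1)$. The implied constants do not depend on $\vartheta$.

The initial law is at most $\bar\mu$, so by stationarity the law after each refresh is at most $\mu$. Accidents of the first kind thus have total probability at most $Ke^{-N}$. Since $\mathbb ET^2\leqslant2\vartheta^2$, the fourth-moment maximal inequality bounds those of the second kind by $O(K\vartheta^2)\lesssim\vartheta$. Both bounds are $o(1)$ for small $\vartheta$.

Finally, the continuous martingale $\sigma$ reaches $4L$ before $-L-1$ with probability at most $(2L+2)/(5L+1)\leqslant1/2$. Outside all these events, the walk stops in $\mathcal E$. □

### C. Regularity of the trajectories

We now return to the original affine coordinates. Let $\Delta(z,t)\doteq\det(\mathrm DG+t\,\mathrm DF)(z)$.

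**Lemma 5.** *Consider a move that starts with $\|z\|\leqslant e^{N^c}$ and is stopped on leaving the strip. Let $M\geqslant1$, and let $P(z,t)$ be a polynomial of degree at most $M$ whose coefficients have total modulus at most $e^M$. Suppose that $|P|\geqslant e^{-M}$ at the start. For $p\in(0,1)$, with probability at least $1-p$,*
$$\sup\log(1+\|z\|)\lesssim\frac1p,\qquad\sup\big|\log|P|\big|\lesssim\frac M{p^2},\qquad\int|P'/P|^2d\tau\lesssim\frac{M^2}{p^4}.$$

*Proof.* The nonnegative function $\psi=\log(1+\|x\|^2)+\log(1+\|\lambda\|^2)$ satisfies $\partial\bar\partial\psi=a-1$. Optional stopping gives $\mathbb P(\sup\psi\geqslant y)\leqslant(\psi(0)+\vartheta)/y$. So the first bound holds outside an event of probability $p/3$. When it holds, $\log|P|$ never exceeds its initial value by more than some $A\lesssim M/p$.

The increments of $\log|P|$ form a time-changed real Brownian motion. Such a motion stays below $A$ for time $(3A/p)^2$ with probability at most $p/3$. It reaches $-3A/p$ before $A$ with probability at most $p/3$. This proves the other two bounds. □

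Put $Z\doteq(z,1/\Delta)\in\mathbb C^{\nu+1}$ and $\Lambda\doteq b^2$. At a point of $\mathcal C_G$, let $\rho$ be the largest number in $(0,1]$ such that
$$|Z_j^{(k)}|\,\rho^k/k!\leqslant\langle Z_j\rangle\qquad\text{for all }j\text{ and }1\leqslant k\leqslant\Lambda. \tag{6}$$
A round is *tame* if $\|G\|\leqslant\Gamma$, its path stays in the strip and in $\{\|Z\|\leqslant e^b\}$, and $\int_0^T\rho^{-2}d\tau\leqslant\Theta$. Tameness is invariant under time reversal.

**Proposition 1.** *For large enough $b$ and $\Theta$, there is $k\leqslant K$ with the following property. The walk started uniformly in $\mathcal E$ makes $k$ tame rounds and ends in $\mathcal T$ with probability at least $1/(12\pi KD)$.*

*Proof.* First consider the walk of Lemma 4. The law at the start of each round is at most $\bar\mu$, and $\operatorname{vol}\{\|z\|>y\}\lesssim y^{-2}$. By items 3 and 4 of Lemma 2, outside an event of probability $o(1)$, all the relevant moves start with $\|z\|,\|Q\|_F\leqslant e^{N^c}$. After a change of chart, this gives $|\Delta|\geqslant e^{-N^c}$ at their starting points.

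Apply Lemma 5 with $P=\Delta$ and $p=1/(NK)$. For large $b$, it gives $\|Z\|\leqslant e^b$ on all these moves, outside an event of probability $o(1)$.

Next, define
$$r^2\doteq1+\sum_j\sum_{k<\Lambda}|Z_j^{(k+1)}|^2/\langle Z_j^{(k)}\rangle^2.$$
Then $\langle Z_j^{(k+1)}\rangle\leqslant r\langle Z_j^{(k)}\rangle$, and so $\rho\geqslant1/r$. Choose $e_{jk}\in\{0,1\}$ such that $\phi_{jk}\doteq Z_j^{(k)}+e_{jk}$ has modulus at least $1/2$ at the start of the move. We obtain
$$\rho^{-2}\leqslant1+2\sum_{j,k}|\phi_{jk}'/\phi_{jk}|^2. \tag{7}$$

Repeated differentiation of $z'=-\Delta^{-1}\operatorname{adj}(\mathrm DG+t\,\mathrm DF)\,tF$ shows that $\phi_{jk}=P_{jk}/\Delta^{2k+1}$. The polynomials $P_{jk}$ satisfy the hypotheses of Lemma 5 with $M\lesssim\Lambda^2$. Apply that lemma to each of them with $p=1/(N^3K\Lambda)$, and use (7) and $\mathbb ET\leqslant\vartheta$. For large $\Theta$, all the rounds are tame outside an event of probability $o(1)$.

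Thus the walk passes from $\mathcal T$ to $\mathcal E$ in at most $K$ tame rounds with probability at least $1/3$. Since $\bar\mu(\mathcal T)\geqslant1$, there is $k\leqslant K$ for which these trajectories of length $k$ have measure at least $1/(3K)$ under the start $\bar\mu$. Their reversals have the same measure. By Lemma 2, the uniform law on $\mathcal E$ is at least $\bar\mu/(4\pi D)$ there. □

## V. Implementation notes

It remains to simulate tame rounds in polynomial time. We enlarge $b$ so that $\Lambda\geqslant N^3$ and $\Lambda^2\geqslant65\nu/\vartheta$. Call an event *negligible* if its probability is $\lesssim e^{-\Lambda/200}$. Since $D\leqslant(d+1)^\nu\leqslant e^{N^2}$, negligible events are much rarer than the event of Proposition 1.

**Lemma 6.** *Let $b$ be large enough and $\|G\|\leqslant\Gamma$. Consider a point of $\mathcal C_G$ in the strip with $\|Z\|\leqslant e^b$, and let $u$ denote the increment of $w$.*

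1. *The branch $Z(u)$ is holomorphic for $|u|\leqslant\rho/4$, with $|Z_j(u)-Z_j(0)|\leqslant\langle Z_j(0)\rangle/2$. Newton's method converges quadratically to it from its Taylor polynomial of order $\Lambda$.*
2. *For $|u|\leqslant\rho/8$, one has $a(u)\leqslant65\nu/\rho^2$. If that point is also in the strip and has $\|Z(u)\|\leqslant e^b$, then $\rho(u)\leqslant8\rho$.*

*Proof.* The vector $Z=(z,y)$ solves $H\doteq(G+tF,\ y\Delta-1)=0$. The Jacobian determinant of $H$ with respect to $Z$ is $\Delta^2$.

By (6), the Taylor polynomial has norm at most $e^{2b}$ for $|u|\leqslant\rho/2$. On this disc, its residual in $H$ is at most $e^{N^cb}$, with $c$ independent of $b$. The residual vanishes to order $\Lambda+1$ at $0$. By the Schwarz lemma, it is at most $2^{-\Lambda}e^{N^cb}$ for $|u|\leqslant\rho/4$.

In particular, $|y\Delta|\geqslant1/2$ there. So the inverse Jacobian and the second derivatives of $H$ are at most $e^{N^cb}$. Since $\Lambda=b^2$, Kantorovich's theorem applies uniformly. The Newton limit is a holomorphic solution within $2^{-\Lambda/2}$ of the Taylor polynomial, and it equals $Z(0)$ at $0$. As $\sum_{k\geqslant1}4^{-k}=1/3$, item 1 follows.

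For $|u|\leqslant\rho/8$, Cauchy's estimate gives $|Z_j'(u)|\leqslant8\langle Z_j(u)\rangle/\rho$. This bounds $a\leqslant1+\sum_{j\leqslant\nu}|Z_j'|^2/\langle Z_j\rangle^2$.

Finally, suppose that $\rho(u)\geqslant\rho$. The disc given by item 1 at $u$ contains the disc of radius $\rho(u)/8$ about $0$. Cauchy's estimate on the latter shows that $\rho(u)/8$ satisfies (6) at $0$. □

*The move.* Repeat the following substep.

1. Compute $\rho$ by power series arithmetic.
2. Draw an exponential variable $E$ of mean one and a standard complex Gaussian $\xi$. Put $u=\rho\sqrt E\,\xi/\Lambda$, and abort if $|u|>\rho/8$.
3. Go to $Z(u)$, using Lemma 6.
4. End the move with probability $a(u)\rho^2/(\vartheta\Lambda^2)$.

This procedure observes the Brownian motion at Poisson times of rate $\Lambda^2/\rho^2$ and thins them to rate $a/\vartheta$. By Lemma 6, it is exact on a tame round unless the motion leaves the disc of radius $\rho/8$ during a substep. For each substep, that event is negligible.

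Otherwise, each substep adds at least $E/(64\Lambda^2)$ to $\int\rho^{-2}d\tau$. By the Chernoff bound, a tame round needs more than $200\Lambda^2\Theta$ substeps only on a negligible event.

*The refresh.* By (3), in a centered chart we must set $G(0)=g$, draw the higher coefficients from their Gaussian law, and draw $X$ from its Gaussian law weighted by $J$. We draw the rows of $X$ in order.

The conditional mean of $J$, given some rows, is (4) with zero variances in those rows. There are three types of rows: fixed ones, and random ones of each bidegree. There are three types of columns: those of $x$, those of $\lambda$, and the last. The number $c_{I,I'}$ depends only on how many indices of each type lie in $I$ and $I'$, and is computed by counting injections according to type.

The corresponding sums of squared minors are the coefficients of $\det(I+A_1\bar MA_2\bar M^*)$, where $A_1$ and $A_2$ are diagonal with one indeterminate per type. This determinant involves six indeterminates, so it is computable in polynomial time without divisions [21].

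Let $\xi\in\mathbb C^\nu$ be the next row, standardized. As a function of $\xi$, the conditional mean is a positive semidefinite Hermitian form $W(1,\xi)$. Its Gaussian mean is $\operatorname{tr}W$, and $W(1,\xi)\leqslant(1+\|\xi\|^2)\operatorname{tr}W$. Propose standard vectors $\xi$, and accept each with probability
$$\min\{1,\ W(1,\xi)/(\Lambda\operatorname{tr}W)\}.$$
Up to a negligible error in total variation, this produces the required law within $\Lambda^3$ trials. Under the weighted law, $\operatorname{tr}W<e^{-\Lambda}$ has probability at most $e^{-\Lambda}$, because $\mathbb EJ\geqslant1$.

*Proof of Theorem 2.* Draw $(z,w)$ uniformly in $\mathcal E$, using Gaussian homogeneous coordinates for $z$. Simulate up to $K$ rounds, list the endpoint $z$ of each, and halt at a fixed polynomial time limit. On the event of Proposition 1, minus a negligible event, the exact procedure reaches $\mathcal T$ after $N^c$ operations.

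It remains to treat rounding errors. The operations are arithmetic, moduli, maxima, roots, exponentials, and the Newton limits of Lemma 6. Centered charts are obtained by Gram–Schmidt from $(1,x)$, $(1,\lambda)$ and the coordinate vectors.

On the same event, minus another negligible one, all operands are at most $e^{N^c}$ and all divisors and radicands are at least $e^{-N^c}$. For the roots in (6), this is arranged by first taking a maximum with $1$. Each operation is thus $e^{N^c}$-Lipschitz within $e^{-N^c}$ of its arguments, and is computable to any precision in time polynomial in $N$ and the number of bits.

Every branching compares a quantity with a fresh uniform variable, or is the abort test. Outside a negligible event, all these comparisons have margin at least $e^{-N^c}$. Errors grow by at most a factor $e^{N^c}$ over the whole computation. So $N^{O(1)}$ bits, used also to generate the random variables, reproduce every branching and give the endpoints within $2^{-B-1}$.

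The list therefore meets $\zeta+2^{-B}\mathbb B$ with probability at least $1/(24\pi KD)$. No parameter of the machine depends on $\zeta$. □

## VI. Examples

We first show that uniform directions admit no bound like that of Theorem 1. Let $n\geqslant2$, let $v$ be a unit vector, and take
$$f(x)=\|x\|^2\big(\|x-v\|^2+4\varepsilon\big),\qquad m=0.$$
If $f(x)\leqslant\varepsilon$, then $\|x\|\leqslant1/2$, so $\|x-v\|\geqslant1/2$ and $\|x\|\leqslant2\sqrt\varepsilon$. For fixed $n$, a uniform line through $v$ therefore contains an $\varepsilon$-solution with probability $O(\varepsilon^{(n-1)/2})$. The direction of Corollary 1 succeeds with probability at least $3^{-n}/2$ for every $\varepsilon$.

The second example shows that the exponent of $D$ is the right one. The randomized strong exponential time hypothesis (cf. [22]) states that, for each $\delta>0$, there is $k$ such that $k$-SAT in $r$ variables has no bounded-error algorithm running in time $2^{(1-\delta)r}r^{O(1)}$.

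**Proposition 2.** *Under this hypothesis, for each $\delta\in(0,1)$ there is a degree $d$ with the following property. Even for $m=0$ and under Assumption 1, no classical bounded-error algorithm finds $\varepsilon$-solutions in time $D^{1-\delta}(S+B)^{O(1)}$. Hence no classical polynomial-time algorithm finds them with probability $D^{-(1-\delta)}$.*

*Proof.* Given $k$, choose $q$ such that $(1-\delta)(1+q^{-1}\log_22k)\leqslant1-\delta/2$. Split the variables of a $k$-SAT formula into $n=\lceil r/q\rceil$ blocks, and encode block $j$ by $x_j\in\{0,\dots,2^q-1\}$. By interpolation, each literal $\ell$ is a polynomial of degree less than $2^q$ in one $x_j$. Let
$$f=\sum_{j=1}^n\prod_{i=0}^{2^q-1}(x_j-i)^2+\sum_{\text{clauses }C}\ \prod_{\ell\in C}(1-\ell)^2,$$
which has degree at most $d=2k\,2^q$.

If the formula is satisfiable, then $f^\star=0$, and Assumption 1 holds with $S+B=r^{O(1)}$. For a small constant $\varepsilon=\varepsilon(k,q)$, every point with $f\leqslant\varepsilon$ rounds to a satisfying assignment.

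Moreover, $D^{1-\delta}\leqslant d^{(1-\delta)n}=O(2^{(1-\delta/2)r})$. Algorithms as in the statement, for every $d$, would thus contradict the hypothesis. The last claim follows by repetition. □

## VII. Conclusions

For densely encoded polynomial programs satisfying Assumption 1, a transverse direction can be drawn in polynomial time so that one line search gives an $\varepsilon$-solution with probability at least $1/(2D)$. This turns the asymptotic convergence of [4] into a bound on the number of transverse steps that depends only on $n$, $m$ and $d$. It also gives a global optimization algorithm whose cost is linear in the algebraic degree, up to a polynomial factor. Under the randomized strong exponential time hypothesis, this classical exponent cannot be lowered uniformly in $d$.

The polynomial factor obtained here has large degree, and no claim of practical efficiency is made. Reducing it, and finding the best success probability for each fixed small degree, remain open.
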